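# Vertex Sampling Process: Which Graphs Obey the Square-Root Law for Graph Frequencies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along a generalized graphon process, the adjacency eigenvalues grow in proportion to the square root of the number of edges. This law has been tested on real networks by revealing the vertices of one large graph in random order. We ask which graphs pass that test when no model is assumed. We prove that graphs with $m\to\infty$ edges pass if and only if the smaller of two quantities is $o(m)$: the maximum degree, and the edit distance to a complete bipartite graph. Convergence in stretched cut distance is not needed. The proof combines a sharp dimension-free bound on all eigenvalues of nested random principal submatrices with a limit theorem for graphs with hubs. We also classify the graphs whose samples at one fixed rate have deterministic slopes. Exactly one further family appears, and its samples agree with each other but not with the graph.

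**Index Terms.** Graph frequencies, vertex sampling, sparse graph sequence, random principal submatrices.

## I. Introduction

Transferring a graph filter from a sample to a large graph requires a rule for how the graph frequencies, i.e., the adjacency eigenvalues, change with size. For dense graphs converging to a graphon, they scale with the number of vertices [1]. For sparse graphs, Jian, Ji and Tay [2] considered the generalized graphon process $(G_t)$ of [3] and proved, under a moment condition, that $\lambda_j(G_t)/\sqrt{2|E(G_t)|}$ converges. Their paper [4] obtains the same scaling from convergence in stretched cut distance.

Both papers support the model by an experiment. The vertices of a citation network are revealed in random order, and a line through the origin is fitted to the pairs $(\sqrt{|E|},\lambda_j)$. This experiment can be run on any graph. It is therefore natural to ask what a good fit says about the graph.

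The closest earlier results concern a single sample. The paper [5] determined when subgraph counts can be estimated consistently by vertex sampling. For the edge count at a fixed rate, the condition is that the maximum degree is $o(|E|)$. Norms of random submatrices were bounded in [6]. The paper [7] estimated all eigenvalues of an $N\times N$ symmetric matrix with bounded entries to within $\varepsilon N$, and [8] reduced the sample size to $\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$. Recently, [9] obtained the optimal size $\varepsilon^{-2}\log(1/\varepsilon)$ for error $\varepsilon\|A\|_F$ under sampling by squared row norms, and sketched a reduction for bounded entries. The experiment in [2] instead samples uniformly from a graph with very uneven degrees, and it involves the whole nested sequence of samples.

This paper makes three contributions.

1. We bound the error in all sampled eigenvalues of any symmetric matrix, at all sampling rates simultaneously (Theorem 1). The bound is optimal up to a constant for every profile of column norms. For polynomially decaying degree sequences it has no logarithmic factor.
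2. We describe the subsequential limits of the sampled frequencies of an arbitrary graph sequence (Theorem 2), and characterize the sequences that obey the square-root law (Theorem 3).
3. We characterize the sequences whose slopes at a single rate are deterministic (Theorem 4).

Section II defines the process and the law. Section III proves the uniform bound, and Section IV the limit theorem and the two characterizations. Section V gives examples, and Section VI concludes.

*Notations.* For a symmetric matrix $A$, the sequence $\lambda(A)=(\lambda_j(A))_{j\neq0}$ lists the positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and the negative ones as $\lambda_{-1}\le\lambda_{-2}\le\cdots$, both padded with zeros. For a graph, $A$ is the adjacency matrix. Weyl's inequality states that $\|\lambda(A)-\lambda(B)\|_\infty\le\|A-B\|$, where $\|\cdot\|$ is the operator norm. We write $\sqcup$ for merging two such sequences with multiplicity; this is 1-Lipschitz in each argument. The semidefinite order is $\preceq$, and $n_\pm$ count positive and negative eigenvalues. The letter $C$ denotes absolute constants.

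## II. Vertex Sampling Process and Square-Root Law

### A. Vertex Sampling Process

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put $S_p=\{i:U_i\le p\}$, let $\xi_i(p)$ be the indicator of $i\in S_p$, and let $R_p=\operatorname{diag}(\xi_i(p))$.

**Definition 1.** Let $G$ be a finite simple graph with $m\ge1$ edges and vertices $1,\dots,N$, labeled so that the degrees satisfy $\Delta=d_1\ge d_2\ge\cdots$. Its *vertex sampling process* is $(G[p])_{0\le p\le1}$, where $G[p]$ is the subgraph induced by $S_p$. We write $m[p]$ for the number of edges of $G[p]$.

Isolated vertices affect neither $\lambda$ nor $m[p]$. Up to such vertices, $G[p]$ is the $p$-sampling of [10], and the graphs in the experiment of [2] form a subsequence of $(G[p])$.

Given $S_p$, the set $S_q$ for $q<p$ keeps each element independently with probability $q/p$. Hence $\xi_i(p)/p$ and $m[p]/p^2$ are martingales as $p$ decreases from $1$.

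### B. Square-Root Law

**Definition 2.** The *residual* of $G$ is
$$\mathcal R(G)=\sup_{0\le p\le1}\Big\|\lambda(G[p])-\frac{\lambda(G)}{\sqrt m}\sqrt{m[p]}\Big\|_\infty .$$
A sequence $(G_n)$ with $m_n\to\infty$ edges *obeys the square-root law* if $\mathcal R(G_n)/\sqrt{m_n}\to0$ in probability.

The law concerns all frequencies and all rates, with prescribed slopes. A seemingly much weaker test uses only the top frequency, a window $0\le a<b\le1$, and a slope fitted to the realization:
$$\mathrm{MSE}_{a,b}(G)=\min_{c\in\mathbb R}\frac1{b-a}\int_a^b\Big(\lambda_1(G[p])-c\sqrt{m[p]}\Big)^2dp\ \le\ \mathcal R(G)^2. \tag{1}$$
This is the continuous version of the statistic reported in [2].

**Example 1.** Every induced subgraph of a complete bipartite graph is complete bipartite or has no edges. Its frequencies are therefore exactly $c\sqrt{|E|}$, where $c_{\pm1}=\pm1$ and all other $c_j$ vanish.

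Let $\beta(G)$ be the least number of edge additions and deletions that turn $G$ into a complete bipartite graph together with isolated vertices. A change of $\beta$ edges has norm at most $\sqrt{2\beta}$, so $\|\lambda(G[p])-c\sqrt{m[p]}\|_\infty\le(1+\sqrt2)\sqrt\beta$. Using this at $p$ and at $1$ gives
$$\mathcal R(G)\le5\sqrt{\beta(G)}. \tag{2}$$

## III. Uniform Bound on Graph Frequencies

In this section we control the whole process by the degree sequence alone. For a real symmetric matrix $A$ with columns $A_1,\dots,A_N$, define
$$\eta(A)=\max_i\|A_i\|_2\sqrt{\log_2(i+1)}.$$
This quantity appears in van Handel's dimension-free form of Rudelson's inequality [11, Section 7], and the doubly exponential blocks used below are standard in chaining. The separation of large and small eigenvalues follows [7]. Condition (4) below plays the role of the multiscale embedding condition in [8], [9].

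We use the following consequence of Lieb's theorem, obtained by iterating [12, Corollary 3.3]. If $H$ is a fixed symmetric matrix and the $X_i$ are independent bounded random symmetric matrices, then
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{X_i}\Big). \tag{3}$$
We also use that $\operatorname{tr}\exp$ is convex and monotone.

**Theorem 1.** For every real symmetric matrix $A$ and every $u\ge0$, with probability at least $1-e^{-u}$,
$$\sup_{0\le p\le1}\|\lambda(R_pAR_p)-p\lambda(A)\|_\infty\le28\sqrt{8+u}\;\eta(A).$$
In particular, the left-hand side has mean at most $84\,\eta(A)$.

*Proof.* By scaling, assume $\eta(A)=1$. Put $z=\sqrt{12(8+u)}$.

*Step 1.* We show that with probability at least $1-e^{-u}$,
$$\pm A(R_p-pI)A\preceq tpA^2+(1+1/t)z^2I\quad\text{for all }p\in[0,1],\ t>0. \tag{4}$$

For $k\ge0$, let $J_k=\{i\le N:2^k\le\log_2(i+1)<2^{k+1}\}$ and $N_k=2^{2^{k+1}}$. Define
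$$M_k=\sum_{i\in J_k}A_iA_i^{\mathsf T},\qquad X_k(p)=\sum_{i\in J_k}(\xi_i(p)-p)A_iA_i^{\mathsf T}.$$
These sum over $k$ to $A^2$ and $A(R_p-pI)A$, respectively. For $i\in J_k$ we have $\|A_i\|_2^2\le2^{-k}$, so $M_k\preceq N_k2^{-k}I$.

Let $H_k$ be the span of the columns indexed by $J_0\cup\dots\cup J_k$, so that $\dim H_k<N_k$. Let $Q_l$ be the orthogonal projection onto $H_l\ominus H_{l-1}$, with $H_{-1}=0$. Set
$$L_k=\sum_{l\le k}2^{l+1}Q_l,\qquad v_k=u+3(k+1),\qquad D_k=2^{-k}(L_k+v_kI).$$
Then
$$\operatorname{tr}_{H_k}e^{-L_k}\le\sum_{l\ge0}(2/e)^{2^{l+1}}<1,\qquad M_k\preceq N_kD_k,\qquad\sum_kD_k\preceq(16+2u)I. \tag{5}$$
The last bound uses $\sum_k2^{-k}L_k\preceq4I$ and $\sum_k2^{-k}v_k=2u+12$.

Fix a sign and $s,q\in(0,1]$. For $i\in J_k$, the matrix $Y=2^kA_iA_i^{\mathsf T}$ satisfies $0\preceq Y\preceq I$. Therefore
$$\log\mathbb Ee^{\pm s(\xi_i(q)-q)Y}\preceq q(e^{\pm sY}-I\mp sY)\preceq qs^2Y.$$
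By (3) and (5), the process
$$Z(p)=\operatorname{tr}_{H_k}\exp\Big(\pm2^ksq\,\frac{X_k(p)}p-2^ks^2qM_k-L_k\Big)$$
satisfies $\mathbb EZ(q)\le1$. It is a nonnegative submartingale as $p$ decreases from $1$ to $q$. By Doob's inequality, with probability at least $1-e^{-v_k}$ we have $Z(p)\le e^{v_k}$ on $[q,1]$. On this event the matrix in the exponent is at most $v_kI$, which gives
$$\pm X_k(p)\preceq spM_k+(2/s)D_k\quad\text{for }q\le p\le\min(2q,1). \tag{6}$$
This holds on the whole space, since $X_k$, $M_k$ and $L_k$ vanish on $H_k^\perp$.

We require (6) for both signs, all $k$, and all $s,q$ in the grid $\{1/2,1/4,\dots,1/N_k\}$. The failure probability is at most $\sum_k2\cdot4^{k+1}e^{-v_k}<e^{-u}$. We claim that, when none of these fails,
$$\pm X_k(p)\preceq tpM_k+6(1+1/t)D_k\quad\text{for all }p\in[0,1],\ t>0. \tag{7}$$
There are three cases.

- If $p,t\ge1/N_k$, use (6) with a grid value $q\in[p/2,p]$ and the largest grid value $s\le t$. Here $1/s\le\max(2,2/t)$.
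- If $t<1/N_k$, then $\pm X_k(p)\preceq M_k\preceq D_k/t$.
- If $p<q:=1/N_k$, then $-X_k(p)\preceq qM_k\preceq D_k$. Also $X_k(p)\preceq X_k(q)+qM_k\preceq6D_k$, by (6) with $s=1/2$.

Summing (7) over $k$ and using (5) proves (4).

*Step 2.* We show that (4) implies $\|\lambda(R_pAR_p)-p\lambda(A)\|_\infty\le8z$ for each $p$. Since (4) is unchanged under $A\mapsto-A$, it suffices to treat indices $j\ge1$.

Let $\Sigma$ be the diagonal matrix of the eigenvalues $\mu$ of $A$ with $|\mu|>2z$. Let the columns of $\Phi$ be corresponding orthonormal eigenvectors. Put
$$B=R_p\Phi\Sigma\Phi^{\mathsf T}R_p,\qquad K=\Phi^{\mathsf T}R_p\Phi.$$
Since $\|R_pAR_p-B\|\le2z$, it suffices to prove $|\lambda_j(B)-p\lambda|\le6z$, where $\lambda=\lambda_j(A)$.

For $\theta>0$, count the negative eigenvalues of
$$\begin{pmatrix}\theta I&R_p\Phi\\ \Phi^{\mathsf T}R_p&\Sigma^{-1}\end{pmatrix}$$
using each of its two Schur complements. This gives
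$$n_+(B-\theta I)=n_+(K-\theta\Sigma^{-1})-n_-(\Sigma). \tag{8}$$
Take $t=z/\theta$ in (4), and multiply by $\Phi\Sigma^{-1}$ on the right and by its transpose on the left. We obtain $f_-(\Sigma)\preceq K-\theta\Sigma^{-1}\preceq f_+(\Sigma)$, where
$$f_\pm(\mu)=p-\frac\theta\mu\pm\Big(\frac{pz}\theta+\frac{z(z+\theta)}{\mu^2}\Big).$$

For the upper bound, take $\theta=p\lambda+6z$. The function $\mu f_+(\mu)$ is convex for $\mu>0$. At $\mu=2z$ it is at most $7z/3+z/2-\theta/2<0$. If $\lambda>2z$, then at $\mu=\lambda$ it is at most $z+7z/2+z-6z<0$. Thus $f_+(\mu)<0$ whenever $2z<\mu\le\lambda$. It follows that $n_+(f_+(\Sigma))\le n_-(\Sigma)+j-1$, and (8) gives $\lambda_j(B)\le\theta$.

For the lower bound we may assume $p\lambda>6z$, because $\lambda_j(B)\ge0$. Take $\theta=p\lambda-3z>3z$. For $\mu<-2z$ we have $z(z+\theta)/|\mu|<\theta$, so $f_-(\mu)>0$. For $\mu>0$ the function $\mu f_-(\mu)$ is increasing, and
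$$\lambda f_-(\lambda)=3z-z\frac{p\lambda}\theta-z\frac{z+\theta}\lambda>3z-2z-z=0.$$
Hence $n_+(f_-(\Sigma))\ge n_-(\Sigma)+j$, and (8) gives $\lambda_j(B)>\theta$.

Finally, $8\sqrt{12}<28$. Integrating the tail bounds the second moment of the error by $9\cdot28^2$, which gives the bound on the mean. ∎

For a graph, write $\eta(G)=\max_i\sqrt{d_i\log_2(i+1)}$. Suppose $G$ has at most $m$ edges and degrees at most $\Delta$. Then $d_i\le\min(\Delta,2m/i)$, and since $\log(1+x)/x$ is decreasing,
$$\eta(G)^2\le\Delta\log_2(1+2m/\Delta). \tag{9}$$

**Corollary 1.** Every graph satisfies
$$\mathbb E\sup_p\big|\sqrt{m[p]}-p\sqrt m\big|\le C\eta(G),\qquad\mathbb E\,\mathcal R(G)\le C\eta(G).$$

*Proof.* Discard isolated vertices, so that $\eta(G)^2\ge\max\{\Delta,\log_2(N+1)\}$. Only edges that share a vertex are correlated, so
$$\operatorname{var}m[q]\le mq^2+q^3\sum_id_i^2\le mq^2(1+2q\Delta).$$
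For $q\le p\le2q\le1$,
$$\big|\sqrt{m[p]}-p\sqrt m\big|\le\frac{2q}{\sqrt m}\Big|\frac{m[p]}{p^2}-m\Big|.$$
By Doob's $L^2$ inequality, the supremum over this range has second moment at most $16(1+2q\Delta)$.

Sum over $q=2^{-1},\dots,2^{-l}$, where $l=\lceil\log_2(N+1)\rceil$. For $p\le2^{-l}$, the squared difference is at most $m[2^{-l}]+4^{-l}m$, which has mean at most $1$. The total is at most $16l+32\Delta+1\le C\eta(G)^2$, which proves the first bound. The second follows from the first, Theorem 1, and $\|\lambda(G)\|_\infty\le\sqrt{2m}$. ∎

For instance, if $d_i\le\Delta i^{-\alpha}$ for some $\alpha>0$, then $\mathbb E\,\mathcal R(G)=O_\alpha(\sqrt\Delta)$, whatever the size and structure of $G$.

Theorem 1 also gives the sample size of [9] for uniform sampling with bounded entries, by repeated sampling as in [8]. Let $|A_{ik}|\le1$ and $s=pN\ge1$. Pass from rate $1$ to rate $p$ through the rates $2^ip<1$, applying Theorem 1 conditionally at each step. A submatrix of order $\nu$ has $\eta^2\le\nu\log_2(\nu+1)$, and for binomial $\nu$ this has mean at most $(\mathbb E\nu)\log_2(\mathbb E\nu+2)$. The error of the step ending at $2^ip$ is then scaled by $2^{-i}$, so
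$$\mathbb E\|\lambda(R_pAR_p)-p\lambda(A)\|_\infty\le84\sum_{i\ge0}2^{-i}\sqrt{2^{i+1}s\log_2(2^{i+1}s+2)}\le C\sqrt{s\log(s+2)}.$$
After division by $p$, a sample of size $s=O(\varepsilon^{-2}\log(1/\varepsilon))$ has error at most $\varepsilon N$ in mean.

## IV. Convergence of Graph Frequencies

Corollary 1 and (9) give the square-root law whenever $\Delta=o(m)$. In this section we treat graphs with hubs, meaning vertices that meet a positive fraction of all edges.

### A. Limits of the Process

Let $\Gamma$ be a positive semidefinite operator on $\ell^2(\mathbb N)$ with trace at most $1$. Put $\gamma_i=\Gamma_{ii}$ and $r=1-\operatorname{tr}\Gamma$. Let $\sigma$ be a sequence ordered like $\lambda(A)$, with $\sum_j\sigma_j^2\le2r$. For $S\subset\mathbb N$, let $\Gamma_S$ be the compression of $\Gamma$ to $S$, and define
$$\Lambda(p,S)=p\sigma\sqcup\{\pm\sqrt{p\nu}:\nu\text{ an eigenvalue of }\Gamma_S\},\qquad\mathcal E(p,S)=p^2r+p\operatorname{tr}\Gamma_S.$$
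Since $\Gamma$ is trace class, $S\mapsto\Gamma_S$ is continuous from the product topology to the trace norm. Hence $\Lambda$ and $\mathcal E$ are bounded and continuous.

Write $\mathcal N(i)$ for the neighborhood of vertex $i$. We use the same variables $U_i$ for all graphs in a sequence.

**Theorem 2.** Every graph sequence with $m_n\to\infty$ has a subsequence, and a pair $(\Gamma,\sigma)$ as above, along which $|\mathcal N(i)\cap\mathcal N(k)|/m_n\to\Gamma_{ik}$ for all $i,k$, and
$$\sup_p\Big\|\frac{\lambda(G_n[p])}{\sqrt{m_n}}-\Lambda(p,S_p)\Big\|_\infty+\sup_p\Big|\frac{m_n[p]}{m_n}-\mathcal E(p,S_p)\Big|\to0\quad\text{in probability}.$$

*Proof.* We separate the edges at the largest degrees from the rest, in the spirit of [13]. We drop the index $n$ where possible.

Let $\Gamma^{(n)}_{ik}=|\mathcal N(i)\cap\mathcal N(k)|/m$, and pass to a subsequence along which all entries converge. The limit $\Gamma$ is positive semidefinite. Its trace is at most $1$, because $\sum_{i\le h}d_i\le m+\binom h2$ for every $h$.

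Choose $h=h_n\to\infty$ so slowly that $h^4=o(m)$ and $\sum_{i,k\le h}|\Gamma^{(n)}_{ik}-\Gamma_{ik}|\to0$. More than $\sqrt{2m}$ vertices are non-isolated, so $d_h\ge1$ for large $n$. Moreover,
$$\delta:=\frac{hd_h}m\le2\sum_{h/2<i\le h}\Gamma^{(n)}_{ii}\to0.$$
Put $\tau=h/\sqrt\delta$, and partition the vertices into
$$H=\{1,\dots,h\},\qquad T=\{i>h:d_i>\tau\},\qquad L=\{i>h:d_i\le\tau\}.$$
Let $B$ consist of the edges between $H$ and $L$, and let $F=G-H$.

Two sets of edges have norm $o(\sqrt m)$.

- The edges in neither $B$ nor $F$ number at most $h(h+|T|)\le h^2+2m\sqrt\delta=o(m)$.
- The edges of $F$ that meet $L$ lie inside $L$ or between $L$ and $T$. The squared norm of a matrix is at most the product of its largest absolute row and column sums. So each of these two parts has norm at most $\sqrt{\tau d_h}=\delta^{1/4}\sqrt m$.

Deleting both sets leaves the vertex-disjoint union of $B$ and the subgraph induced by $T$. Norms do not increase on principal submatrices. By Weyl's inequality, uniformly in $p$ and in the realization,
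$$\lambda(G[p])=\lambda(F[p])\sqcup\lambda(B[p])+o(\sqrt m),\qquad m[p]=|E(F[p])|+|E(B[p])|+o(m). \tag{10}$$

We first treat $F$. We have $|E(B)|/m\to\operatorname{tr}\Gamma$, so $|E(F)|/m\to r$. Along a further subsequence, $\lambda(F)/\sqrt m$ converges coordinatewise to some $\sigma$, and $\sum_j\sigma_j^2\le2r$ by Fatou's lemma. The convergence is uniform because $|\lambda_j(F)|\le\sqrt{2m/|j|}$. The degrees of $F$ are at most $d_h=o(m)$, so $\eta(F)=o(\sqrt m)$ by (9). Theorem 1 and Corollary 1 now give
$$\lambda(F[p])/\sqrt m\to p\sigma,\qquad|E(F[p])|/m\to p^2r,$$
uniformly in $p$, in probability.

We next treat $B$. Let $\Theta(p)_{ik}=|\mathcal N(i)\cap\mathcal N(k)\cap L\cap S_p|$ for $i,k\le h$, and pad this matrix with zeros. The nonzero frequencies of $B[p]$ are $\pm\sqrt\nu$, where $\nu$ runs over the nonzero eigenvalues of $R_p\Theta(p)R_p$. The trace of the same matrix is $|E(B[p])|$.

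Each entry of $\Theta(p)$ counts how many of at most $m$ independent uniform variables lie in $[0,p]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb E\sup_p\sum_{i,k\le h}|\Theta(p)_{ik}-p\Theta(1)_{ik}|\le Ch^2\sqrt m=o(m).$$
On the first $h$ coordinates, $m\Gamma^{(n)}-\Theta(1)$ is positive semidefinite with trace at most $h(h+|T|)=o(m)$. By the choice of $h$, it follows that $\Theta(p)/m\to p\Gamma$ in trace norm, uniformly in $p$, in probability. Compression by $R_p$ preserves this convergence. Together with (10), this proves the theorem. ∎

The hubs thus contribute frequencies in $\pm$ pairs, which grow like $\sqrt p$ and jump when a hub arrives. All other frequencies grow like $p$.

### B. Characterization of the Square-Root Law

**Theorem 3.** Let $m_n\to\infty$ and fix $0\le a<b\le1$. The following are equivalent.

1. $(G_n)$ obeys the square-root law.
2. $\mathrm{MSE}_{a,b}(G_n)/m_n\to0$ in probability.
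3. $\min\{\Delta(G_n),\beta(G_n)\}=o(m_n)$.

*Proof.* Statement 3 implies statement 1 by (2), (9) and Corollary 1. Statement 1 implies statement 2 by (1).

Suppose statement 2 holds and statement 3 fails. Pass to a subsequence along which $\Delta,\beta\ge\varepsilon m$ for some $\varepsilon>0$ and Theorem 2 applies. Then $\gamma_1>0$.

Since $0\le\lambda_1(G[p])\le\sqrt{2m[p]}$, the minimum in (1) may be restricted to $c\in[0,\sqrt2]$. For $x\in[0,1]^{\mathbb N}$, put $S_p(x)=\{i:x_i\le p\}$ and
$$\Psi(x)=\min_{0\le c\le\sqrt2}\frac1{b-a}\int_a^b\Big(\Lambda_1(p,S_p(x))-c\sqrt{\mathcal E(p,S_p(x))}\Big)^2dp.$$
By Theorem 2, $\mathrm{MSE}_{a,b}(G_n)/m_n\to\Psi(U)$ in probability. Hence $\Psi(U)=0$ almost surely.

If $x^{(l)}\to x$ coordinatewise, then $S_p(x^{(l)})\to S_p(x)$ for every $p\notin\{x_1,x_2,\dots\}$. By dominated convergence, $\Psi$ is continuous. The law of $U$ has full support, so $\Psi$ vanishes everywhere. We may therefore choose the arrival times freely.

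First take $x=(0,1,1,\dots)$. Then
$$\frac{\Lambda_1^2}{\mathcal E}=\frac{\max(\gamma_1,p\sigma_1^2)}{\gamma_1+pr}$$
is constant for $p\in(a,b)$. If $r>0$, this function is strictly decreasing where $p\sigma_1^2\le\gamma_1$ and strictly increasing elsewhere. Hence $r=0$, so $\sigma=0$ and $\operatorname{tr}\Gamma=1$.

Next take $x=(0,w,w,\dots)$ with $w=(a+b)/2$. The ratio $\Lambda_1^2/\mathcal E$ equals $1$ before $w$ and $\|\Gamma\|$ after $w$. Thus $\|\Gamma\|=\operatorname{tr}\Gamma$, and $\Gamma$ has rank one.

It follows that $\Gamma_{1i}^2=\gamma_1\gamma_i$. By the definition of $\Gamma$, we also have $0\le\Gamma_{1i}\le\gamma_i\le\gamma_1$. So for each $i$, either $\gamma_i=0$ or $\gamma_i=\Gamma_{1i}=\gamma_1$. The second case occurs exactly for $i\le k:=1/\gamma_1$. These $k$ vertices meet all but $o(m)$ edges, and each of their neighborhoods differs from $\mathcal N(1)$ in $o(m)$ vertices. Therefore $\beta=o(m)$, a contradiction. ∎

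A good fit for the top frequency on one window thus forces the law for all frequencies at all rates.

### C. Sampling at a Single Rate

Instead of varying the rate, one might draw repeated samples at one rate and check that their slopes agree. This test has one more family of solutions.

**Theorem 4.** Let $(G_n)$ converge to $(\Gamma,\sigma)$ as in Theorem 2, and fix $p\in(0,1)$. There is a deterministic bounded sequence $c$ with
$$\big\|\lambda(G_n[p])-c\sqrt{m_n[p]}\big\|_\infty\big/\sqrt{m_n}\to0\quad\text{in probability}$$
if and only if one of the following holds.

- (a) $\Gamma=0$.
- (b) $\Gamma$ has rank one and trace one.
- (c) $0<\gamma_1<1$, $\gamma_2=0$, and
$$\sigma_{\pm j}=\pm\sqrt{r(1-\rho)\rho^{j-1}}\quad(j\ge1),\qquad\text{where }\rho=\frac{pr}{\gamma_1+pr}.$$

In cases (a) and (b), $c$ is the limit of $\lambda(G_n)/\sqrt{m_n}$. In case (c), it is not.

*Proof.* The law of $S_p$ has full support. By Theorem 2 and continuity, the stated convergence is equivalent to
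$$\Lambda(p,S)=c\sqrt{\mathcal E(p,S)}\quad\text{for every }S\subset\mathbb N. \tag{11}$$
If $\Gamma=0$, this holds with $c=\sigma$. If $r=0$, then $S=\{1\}$ gives $c_1=1$, and $S=\mathbb N$ gives $\|\Gamma\|=1$, which is (b). Conversely, (b) gives (11) with the slopes of Example 1. In both cases $c=\Lambda(1,\mathbb N)$, the limit of $\lambda(G_n)/\sqrt{m_n}$.

Now assume (11) with $\gamma_1>0$ and $r>0$. Taking $S=\emptyset$ gives $\sigma=\sqrt r\,c$. Let $\mathcal C$ be the multiset of squares of the positive entries of $c$. For each $i$ with $\gamma_i>0$, taking $S=\{i\}$ gives
$$\mathcal C=\{1-\rho_i\}\sqcup\rho_i\,\mathcal C,\qquad\rho_i=\frac{pr}{\gamma_i+pr}\in(0,1).$$
Since $\mathcal C$ is bounded, iteration yields $\mathcal C=\{(1-\rho_i)\rho_i^l:l\ge0\}$. The same argument applies to the negative entries. This proves the formula for $\sigma$. It also shows that every nonzero $\gamma_i$ equals $\gamma_1$, since $1-\rho_i=\max\mathcal C$.

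Suppose $\gamma_2>0$. Taking $S=\{1,2\}$ gives $pr\,\mathcal C\subset(2\gamma_1+pr)\,\mathcal C$. So
$$\frac{pr}{2\gamma_1+pr}=\frac\rho{2-\rho}$$
is an integer power of $\rho$. But it lies strictly between $\rho^2$ and $\rho$. Hence $\gamma_2=0$, which proves (c).

Conversely, under (c) only $S=\emptyset$ and $S=\{1\}$ need checking, and both satisfy (11) with $c=\sigma/\sqrt r$.

Finally, if $c=\Lambda(1,\mathbb N)$ held in case (c), then $\mathcal C=\{1-r\}\sqcup r\,\mathcal C$, which forces $\rho=r$. But $\rho=pr/(1-r+pr)<r$. ∎

In case (c), the limit pair determines $\rho$ and hence $p$. Deterministic slopes at two different rates in $(0,1)$ therefore imply (a) or (b), and so the full square-root law.

## V. Examples

**Example 2 (the law without a graphon limit).** Let $G_n$ consist of two disjoint copies of $K_{n,n^2}$. Then $m_n=2n^3$ and $\Delta=n^2$, so the law holds, with slopes $\pm1/\sqrt2$, each of multiplicity two.

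However, any $O(\sqrt{m_n})$ vertices span only $O(n^{5/2})=o(m_n)$ edges. The stretched canonical graphons have total mass one, but mass $o(1)$ on $X\times X$ for all sets $X$ of bounded measure. A limit in stretched cut distance would have positive mass on such a square. Hence no subsequence converges in that distance.

**Example 3 (reproducible but wrong slopes).** Let $G_n$ be the disjoint union of a star with $n^2$ edges and the graphs $K_{b_l,b_l}$, where $b_l=\lfloor n2^{-l/2}\rfloor$ for $l\ge0$. This is case (c) with $\gamma_1=1/3$ and $p=\rho=1/2$.

In a sample at rate $1/2$, the ratios $\lambda_j^2/|E|$ for $j\ge1$ tend to $\frac12,\frac14,\frac18,\dots$, whether or not the center of the star is sampled. For $G_n$ itself they tend to $\frac13,\frac13,\frac16,\frac1{12},\dots$.

**Example 4 (Theorem 1 is sharp for every profile).** Let $w_1\ge\dots\ge w_N\ge0$, and let $i$ maximize $w_i\sqrt{\log_2(i+1)}$. Let $k$ be the largest integer with $k2^{k-1}\le i$, so that $2k\ge\log_2(i+1)$. Let $A$ have $2^{k-1}$ leading diagonal blocks of order $k$, with all entries equal to $w_i/\sqrt k$, and zeros elsewhere. Then $\|A_l\|_2\le w_l$ for all $l$.

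Each block has the single nonzero eigenvalue $w_i\sqrt k$. At rate $1/2$, some block is missed entirely with probability at least $1-e^{-1/2}>1/3$. The error at index $2^{k-1}$ is then
$$\tfrac12w_i\sqrt k\ge\tfrac13\max_lw_l\sqrt{\log_2(l+1)}.$$

**Example 5 (the logarithm is needed for graphs).** For integers $1\le k\le\Delta$, let $G$ consist of $2^{k+2}$ disjoint copies of $K_{k,\Delta}$. Then $\log(m/\Delta)$ is of order $k$.

At rate $1/2$, the $k$-vertex side of some copy is missed with probability at least $1-e^{-4}$. Also $m[1/2]\ge m/8$ with probability at least $1/7$, because $m[1/2]\le m$ has mean $m/4$. Both events occur with probability greater than $1/10$, and then the index $j=2^{k+2}$ gives $\mathcal R(G)\ge\sqrt{k\Delta/8}$. This matches Corollary 1 and (9) up to a constant.

## VI. Conclusion

We have determined which graph sequences have frequencies proportional to the square root of the number of edges under vertex sampling. The law holds whenever no vertex meets a positive fraction of the edges, and with such a vertex it holds only near complete bipartite graphs. The square-root rescaling of frequencies is therefore valid well beyond the generalized graphon model, and a good fit does not imply convergence in stretched cut distance. The characterizations are asymptotic and the constants are not optimized, so we make no numerical claim about any particular network. An analogue of Theorem 1 for filtered graph signals is left for future work.

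## References

[1] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon signal processing," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[2] X. Jian, F. Ji, and W. P. Tay, "Generalized graphon process: Convergence of graph frequencies in stretched cut distance," arXiv:2309.05260, 2023.

[3] C. Borgs, J. T. Chayes, H. Cohn, and N. Holden, "Sparse exchangeable graphs and their limits via graphon processes," *J. Mach. Learn. Res.*, vol. 18, 2018.

[4] F. Ji, X. Jian, and W. P. Tay, "Modeling sparse graph sequences and signals using generalized graphons," arXiv:2312.08124, 2023.

[5] B. B. Bhattacharya, S. Das, and S. Mukherjee, "Motif estimation via subgraph sampling: The fourth moment phenomenon," *Ann. Statist.*, vol. 50, 2022.

[6] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, 2007.

[7] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray, "Sublinear time eigenvalue approximation via random sampling," arXiv:2109.07647, 2021.

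[8] W. Swartworth and D. P. Woodruff, "Tight sampling bounds for eigenvalue approximation," in *Proc. SODA*, 2025, arXiv:2411.03227.

[9] N. Menand, E. Waingarten, and D. P. Woodruff, "Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation," arXiv:2612.02178, 2026.

[10] V. Veitch and D. M. Roy, "Sampling and estimation for (sparse) exchangeable graphs," *Ann. Statist.*, vol. 47, 2019.

[11] R. van Handel, "Chaining, interpolation, and convexity II: The contraction principle," *Ann. Probab.*, vol. 46, 2018.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[13] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, vol. 12, 2003.
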